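\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newtheorem*{example}{Example}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}(\C^d)}
\newcommand{\x}{\otimes}
\newcommand{\Sym}{\Pi_{\mathrm{sym}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\title{Entropy power inequalities for three qudits,\\ and a counterexample for four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
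\maketitle

\begin{abstract}
The entropy power inequality (EPI) of Audenaert, Datta and Ozols bounds every concave symmetric function of the partial swap of two qudits. We determine how far it extends in the number of inputs. Call a channel from $n$ qudits to one an \emph{addition rule} if it is unitarily covariant and sends independent, commuting inputs to their mixture with fixed weights $p_1,\dots,p_n$. We prove that, in every finite dimension, every addition rule $\Phi$ with three inputs satisfies
\[
f\bigl(\Phi(\rho_1\x\rho_2\x\rho_3)\bigr)\ge p_1f(\rho_1)+p_2f(\rho_2)+p_3f(\rho_3)
\]
for all states $\rho_k$ and all concave symmetric $f$. This contains the two-input EPI and proves the three-state conjecture of Ozols. For these rules we find the exact minimum of the output entropy at given input entropies. We also decide which unitary linear combinations of permutations of three qudits give an EPI. For four inputs the statement is false: an explicit addition rule, built from such a linear combination, turns four suitable states of equal spectrum into a state of smaller von Neumann entropy. Nesting this rule drives the output entropy to zero while the input entropies stay fixed.
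\end{abstract}

\section{Introduction}

An entropy power inequality (EPI) bounds the entropy of a combination of independent signals from below by the entropies of the parts. Such bounds are a standard source of converse theorems in information theory. This paper concerns the passage from two signals to several, which is routine for random variables but not for finite-dimensional quantum systems.

\subsubsection*{Classical and bosonic EPIs}

Let $X_1,\dots,X_n$ be independent real random variables with densities and finite variances, and let $p$ be a probability vector. The differential entropy satisfies
\begin{equation}
H\Bigl(\sum_k\sqrt{p_k}\,X_k\Bigr)\ge\sum_k p_kH(X_k).
\end{equation}
For $n=2$ this is Lieb's form~\cite{Lieb} of the inequality stated by Shannon~\cite{Shannon} and proved by Stam~\cite{Stam} and Blachman~\cite{Blachman}. Induction gives all $n$, because a sum can be formed two terms at a time.

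K\"onig and Smith~\cite{KS} found an analogue for bosonic modes meeting at a beamsplitter. Its exponential form was extended to all transmissivities in~\cite{DMG}, to many inputs in~\cite{DMLG}, and to quantum side information in~\cite{DT}. A recent preprint~\cite{EPnI} gives a proof of the stronger entropy photon-number inequality.

\subsubsection*{EPIs for qudits}

For $d$-level systems, Audenaert, Datta and Ozols~\cite{ADO} replaced the beamsplitter by the partial swap, whose output is
\begin{equation}\label{eq:box}
\rho\boxplus_a\sigma=a\rho+(1-a)\sigma-i\sqrt{a(1-a)}\,[\rho,\sigma],\qquad a\in[0,1].
\end{equation}
Their main theorem states that
\begin{equation}\label{eq:ADO}
f(\rho\boxplus_a\sigma)\ge af(\rho)+(1-a)f(\sigma)
\end{equation}
for every concave function $f$ that depends only on the spectrum. They derived it from a majorization relation. Carlen, Lieb and Loss~\cite{CLL} shortened the proof, extended it to separable Hilbert spaces and found the cases of equality. Jeong, Lee and Jeong~\cite{JLJ} gave a version conditioned on local measurements. All of these results have two inputs.

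With three inputs, induction no longer covers the natural operations. Ozols~\cite{Ozols} considered channels that apply a unitary linear combination of permutations to $n$ qudits and keep one of them. For $n=3$ he showed that the twelve nested partial swaps with given weights lie in a continuous family of ternary operations, and he conjectured that the whole family obeys the analogue of~\eqref{eq:ADO}. An EPI for three or more states is also listed as an open question in~\cite{ADO}. We know of no earlier solution.

\medskip

We prove the conjecture. Our proof needs only two properties of the channel: covariance, and its behaviour on commuting inputs. We then show that these properties do not suffice for four inputs, even for channels of the form considered by Ozols.

The proofs in~\cite{ADO,CLL} complete a square in~\eqref{eq:box}. Ours uses no formula for the output. Given a subspace, we split each input into a part supported in that subspace and a positive remainder, and expand by multilinearity. The splitting comes from a dimension count that already appears at the end of the proof in~\cite{ADO}, and it is related to Anderson's shorted operator~\cite{Anderson}. The terms of the expansion are then controlled by symmetry and positivity.

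\section{Preliminaries}

Throughout, $2\le d<\infty$, and $\D$ is the set of density matrices on $\C^d$. A channel is a completely positive trace-preserving map $\Phi$, and $\Phi^*$ is its adjoint. We write $H$ for both the von Neumann and the Shannon entropy. For a probability vector $p$ and a set $K$ of indices, $p(K):=\sum_{k\in K}p_k$.

Let $\lambda(\rho)$ be the vector of eigenvalues $\lambda_1(\rho)\ge\dots\ge\lambda_d(\rho)$, and let
\[
\mu_r(\rho):=\sum_{j>d-r}\lambda_j(\rho)
\]
be the sum of the $r$ smallest.

\begin{definition}[Majorization]
For non-increasing probability vectors $u,v\in\mathbb{R}^d$, we write $u\prec v$ if $\sum_{j>d-r}u_j\ge\sum_{j>d-r}v_j$ for $r=1,\dots,d-1$.
\end{definition}

This holds if and only if $u$ is a convex combination of permutations of $v$~\cite[Chapter II]{Bhatia}. Hence $u\prec v$ implies $\phi(u)\ge\phi(v)$ for every concave, permutation-invariant function $\phi$ on the probability simplex.

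\begin{definition}[\cite{ADO}]
The class $\F$ consists of the concave functions $f:\D\to\mathbb{R}$ that are symmetric, in the sense that $f(\rho)$ depends only on $\lambda(\rho)$.
\end{definition}

It contains the von Neumann entropy, the R\'enyi entropies of order below one, the subentropy, and the entropy power $e^{cH}$ for $0\le c\le1/(\log d)^2$; see~\cite{ADO}.

\section{Main results}

We single out two properties of the partial swap.

\begin{definition}
Let $p=(p_1,\dots,p_n)$ be a probability vector. An \emph{addition rule} with weights $p$ is a channel $\Phi$ from $(\C^d)^{\x n}$ to $\C^d$ with the following properties.
\begin{enumerate}
\item \emph{Covariance}: $\Phi\bigl(V^{\x n}X(V^\dagger)^{\x n}\bigr)=V\Phi(X)V^\dagger$ for every $X$ and every unitary $V$ on $\C^d$.
\item \emph{Mixing}: $\Phi(\rho_1\x\dots\x\rho_n)=\sum_kp_k\rho_k$ whenever the states $\rho_1,\dots,\rho_n$ commute.
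\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:main}
Let $\Phi$ be an addition rule with three inputs and weights $p$. For all $f\in\F$ and all $\rho_1,\rho_2,\rho_3\in\D$,
\begin{equation}\label{eq:EPI}
f\bigl(\Phi(\rho_1\x\rho_2\x\rho_3)\bigr)\ge p_1f(\rho_1)+p_2f(\rho_2)+p_3f(\rho_3).
\end{equation}
\end{theorem}

A rule with two inputs can be regarded as one that discards a third input of weight zero. So Theorem~\ref{thm:main} contains~\eqref{eq:ADO}.

The main examples come from~\cite{Ozols}. Let $R_\pi$ be the operator that permutes the factors of $(\C^d)^{\x n}$ according to $\pi$, and let $S_{jk}$ swap factors $j$ and $k$. We call $U=\sum_\pi z_\pi R_\pi$ a \emph{permutation unitary} if $\sum_\pi z_\pi\pi$ is unitary in the group algebra. Equivalently, $U$ is unitary for every $d$. Since $U$ commutes with $V^{\x n}$, the channel
\[
\Phi_U(X):=\Tr_{2,\dots,n}(UXU^\dagger)
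\]
is covariant. For $n=3$, let $C_k$ be the cyclic shift that brings factor $k$ to the first position, and write
\begin{equation}\label{eq:U3}
U=\sum_{k=1}^3(u_kI+v_kS_{23})\,C_k,\qquad p_k:=|u_k|^2+|v_k|^2,\qquad t_k:=2\re(u_k\bar v_k).
\end{equation}
The ternary operations of Ozols are channels $\Phi_U$ with $t_1=t_2=t_3=0$. This is his independence condition~\cite[Eq.~(48)]{Ozols}.

\begin{theorem}\label{thm:perm}
Let $U$ be a permutation unitary on three qudits, written as in~\eqref{eq:U3}.
\begin{enumerate}
\item[(a)] If $t_1=t_2=t_3=0$, then $\Phi_U$ satisfies~\eqref{eq:EPI} with weights $p_k$, for every $d$.
\item[(b)] If $d=2$, then $\Phi_U$ satisfies~\eqref{eq:EPI} with weights $p_k+t_k$, whatever the $t_k$ are.
\item[(c)] If $d\ge3$ and some $t_k\ne0$, then $H\bigl(\Phi_U(\rho_1\x\rho_2\x\rho_3)\bigr)<\min_kH(\rho_k)$ for some commuting states. Thus~\eqref{eq:EPI} fails for every choice of weights.
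\end{enumerate}
\end{theorem}

Part (a) proves the conjecture in~\cite[Section 6]{Ozols}.

For the von Neumann entropy we obtain the best possible bound. Let
\[
\ell(x):=-(1-x)\log(1-x)-x\log\frac{x}{d-1},
\]
which is an increasing bijection from $[0,1-1/d]$ onto $[0,\log d]$.

\begin{corollary}\label{cor:opt}
Let $\Phi$ be an addition rule with $n\le3$ inputs and weights $p$, and let $h_1,\dots,h_n\in[0,\log d]$. Then
\[
\min\bigl\{H\bigl(\Phi(\rho_1\x\dots\x\rho_n)\bigr):H(\rho_k)=h_k\text{ for all }k\bigr\}
=\ell\Bigl(\sum_kp_k\,\ell^{-1}(h_k)\Bigr).
\]
\end{corollary}

For the partial swap, this minimum was found for $d=2$ in~\cite{ADO}, where the case $d>2$ was left open. That two-input case needs only a short argument on top of the results of~\cite{ADO}; see Section~\ref{sec:opt}.

Our last theorem shows that the number three in Theorem~\ref{thm:main} cannot be increased.

\begin{theorem}\label{thm:four}
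There is a permutation unitary $U$ on four qudits such that $\Phi_U$ is an addition rule for every $d$, and such that the following holds for every $x\in(0,1/12]$.
\begin{enumerate}
\item[(a)] There are four states $\rho_k$, each with spectrum $(1-x,x,0,\dots,0)$, for which
\[
H\bigl(\Phi_U(\rho_1\x\rho_2\x\rho_3\x\rho_4)\bigr)<H(\rho_1)=\dots=H(\rho_4).
\]
\item[(b)] Nesting $\Phi_U$ to depth $m$ gives an addition rule with $4^m$ inputs, again defined by a permutation unitary. Its least output entropy, over independent inputs with this spectrum, tends to $0$ as $m\to\infty$.
\end{enumerate}
\end{theorem}

Adding inputs of weight zero gives a counterexample for every $n\ge4$. By part (b), no constant $c>0$ makes $H\bigl(\Phi(\rho_1\x\dots\x\rho_n)\bigr)\ge c\sum_kp_kH(\rho_k)$ true for all $n$ and all addition rules.

\section{Addition rules for three qudits}

In this section we find out when $\Phi_U$ is an addition rule, and we deduce Theorem~\ref{thm:perm} from Theorem~\ref{thm:main}.

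\subsection{The action on commuting states}

\begin{lemma}\label{lem:comm}
Let $U$ be a permutation unitary as in~\eqref{eq:U3}. Then $\sum_kp_k=1$ and $\sum_kt_k=0$. For commuting states,
\begin{equation}\label{eq:comm}
\Phi_U(\rho_1\x\rho_2\x\rho_3)=\sum_kp_k\rho_k+\sum_kt_k\bigl(\Tr(\rho_i\rho_j)\,\rho_k-\rho_i\rho_j\bigr),
\end{equation}
where $i,j$ are the two indices other than $k$. If $d=2$, this state equals $\sum_k(p_k+t_k)\rho_k$.
\end{lemma}

\begin{proof}
Expand $UU^\dagger=I$ in the group algebra. The terms containing $C_jC_k^{-1}$ with $j\ne k$ move the first factor. The other terms add up to $\sum_k(p_kI+t_kS_{23})$, which gives the two sums.

By covariance we may assume that the inputs are diagonal. All expressions in the lemma are affine in each input, so we may take basis states $\rho_k=\ket{a_k}\bra{a_k}$. The output is then diagonal, by covariance under diagonal unitaries. If $a_k\notin\{a_i,a_j\}$, only the $k$th term of $U\ket{a_1a_2a_3}$ has $a_k$ in the first position. The weight of $\rho_k$ in the output is therefore
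\[
\bigl\|(u_kI+v_kS_{23})C_k\ket{a_1a_2a_3}\bigr\|^2=
\begin{cases}p_k&\text{if }a_i\ne a_j,\\ p_k+t_k&\text{if }a_i=a_j.\end{cases}
\]
So the output is $\sum_kp_k\rho_k$ if the three labels are distinct. It is $(p_k+t_k)\rho_k+(1-p_k-t_k)\rho_i$ if $a_k\ne a_i=a_j$, and it is $\rho_1$ if all labels agree. Each case matches~\eqref{eq:comm}. For $d=2$ only the last two cases occur, and both equal $\sum_k(p_k+t_k)\rho_k$.
\end{proof}

\begin{example}
Take $v=0$ and $u=(-\frac13,\frac23,\frac23)$. Then $U$ is the reflection about the cyclically invariant subspace, and all $t_k$ vanish. By~\cite[Eq.~(47)]{Ozols}, the output for arbitrary inputs is
\[
\tfrac19(\rho_1+4\rho_2+4\rho_3)-\tfrac29\bigl([\rho_2,[\rho_3,\rho_1]]+[\rho_3,[\rho_2,\rho_1]]\bigr).
\]
Unlike a nested partial swap with these weights, it has no terms of degree two.
\end{example}

\subsection{Proof of Theorem~\ref{thm:perm}}

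In cases (a) and (b), Lemma~\ref{lem:comm} shows that $\Phi_U$ is an addition rule with the stated weights; note that $p_k+t_k=|u_k+v_k|^2\ge0$. So Theorem~\ref{thm:main} applies.

For (c), fix $k$ with $t_k\ne0$ and work in a three-dimensional subspace. Put
\[
\sigma=\tfrac17\diag(4,2,1),\qquad\Delta=\diag(1,-2,1),\qquad\rho_k=\sigma+\varepsilon\Delta,\qquad\rho_i=\rho_j=\sigma .
\]
Since $\Tr\Delta=\Tr(\Delta\log\sigma)=0$, every input has entropy $H(\sigma)+O(\varepsilon^2)$. By~\eqref{eq:comm} and $t_i+t_j=-t_k$, the output is
\[
\sigma+\varepsilon\bigl(p_k+t_k\Tr\sigma^2\bigr)\Delta+\varepsilon t_k\bigl(\sigma\Delta-\Tr(\sigma\Delta)\,\sigma\bigr).
\]
Here $\sigma\Delta-\Tr(\sigma\Delta)\sigma=\frac1{49}\diag(24,-30,6)$, so the output entropy is
\[
H(\sigma)-\tfrac{18}{49}\,\varepsilon t_k\log2+O(\varepsilon^2).
\]
A small $\varepsilon$ with the sign of $t_k$ proves the claim.\qed

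\section{Proof of Theorem~\ref{thm:main}}

As in~\cite{ADO}, the EPI follows from a statement about spectra. The next theorem extends their majorization relation, and the equality condition of~\cite{CLL} in finite dimension, to three inputs.

\begin{theorem}\label{thm:maj}
Let $\Phi$ be an addition rule with three inputs and weights $p$. For all $\rho_1,\rho_2,\rho_3\in\D$, the output $\omega=\Phi(\rho_1\x\rho_2\x\rho_3)$ satisfies
\begin{equation}\label{eq:maj}
\lambda(\omega)\prec p_1\lambda(\rho_1)+p_2\lambda(\rho_2)+p_3\lambda(\rho_3).
\end{equation}
If all $p_k>0$, the two sides are equal if and only if there is an orthonormal basis in which $\rho_k=\diag\lambda(\rho_k)$ for all $k$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Theorem~\ref{thm:maj}]
The function $\phi(q):=f(\diag q)$ is concave and permutation-invariant. Hence
\begin{equation}\label{eq:chain}
\phi\bigl(\lambda(\omega)\bigr)\ge\phi\Bigl(\sum_kp_k\lambda(\rho_k)\Bigr)\ge\sum_kp_k\,\phi\bigl(\lambda(\rho_k)\bigr),
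\end{equation}
which is~\eqref{eq:EPI}.
\end{proof}

Theorem~\ref{thm:maj} rests on two lemmas. The first says that every $r$-dimensional subspace supports a part of $\rho$ of weight $\mu_r(\rho)$.

\begin{lemma}\label{lem:split}
Let $\rho\in\D$ and let $P$ be a projector of rank $r$. Then $\rho=A+B$ with $A,B\ge0$, $PA=A$ and $\Tr A=\mu_r(\rho)$.
\end{lemma}

\begin{proof}
Let $E_m$ project onto the first $m$ vectors of an ordered eigenbasis of $\rho$, and put $\lambda_{d+1}=0$. Then $\rho=\sum_{m=1}^d(\lambda_m-\lambda_{m+1})E_m$. For $m>d-r$, the space $\ran E_m\cap\ran P$ has dimension at least $m+r-d$. Let $E'_m$ project onto a subspace of it with exactly that dimension, and set
\[
A:=\sum_{m>d-r}(\lambda_m-\lambda_{m+1})E'_m .
\]
Since $E'_m\le E_m$ and $E'_m\le P$, we have $0\le A\le\rho$ and $PA=A$. Summation by parts gives
\[
\Tr A=\sum_{m>d-r}(\lambda_m-\lambda_{m+1})(m+r-d)=\mu_r(\rho).\qedhere
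\]
\end{proof}

The second lemma limits the weight that the output can have in a subspace when only some of the inputs have weight there. It is the only place where the number of inputs matters.

\begin{lemma}\label{lem:support}
Let $\Phi$ be an addition rule with three inputs and weights $p$. Let $Q$ be a projector, let $L\subseteq\{1,2,3\}$, and let $\sigma_1,\sigma_2,\sigma_3$ be states with $Q\sigma_k=0$ for $k\notin L$. Then
\begin{equation}\label{eq:support}
p(L)\prod_{k\in L}\Tr(Q\sigma_k)\;\le\;\Tr\bigl(Q\,\Phi(\sigma_1\x\sigma_2\x\sigma_3)\bigr)\;\le\;p(L).
\end{equation}
\end{lemma}

\begin{proof}
The cases $Q=0$ and $Q=I$ are trivial, so we exclude them. Put $P=I-Q$ and $M=\Phi^*(Q)$. Then $0\le M\le I$. By covariance, $M$ commutes with $V^{\x3}$ for every unitary $V$ that commutes with $Q$.

For $J\subseteq\{1,2,3\}$, let $\Pi_J$ be the tensor product with $Q$ in the positions in $J$ and $P$ elsewhere. For $V=P+e^{i\theta}Q$ we have $V^{\x3}=\sum_Je^{i\theta|J|}\Pi_J$. Therefore
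\begin{equation}\label{eq:off}
\Pi_JM\Pi_{J'}=0\qquad\text{if }|J|\ne|J'|.
\end{equation}
We claim that the diagonal blocks are scalars:
\begin{equation}\label{eq:diag}
\Pi_JM\Pi_J=p(J)\,\Pi_J\qquad\text{for every }J.
\end{equation}

For $J=\emptyset$ the left side is positive semidefinite, with trace $\Tr\bigl(Q\,\Phi(P\x P\x P)\bigr)$. This trace is zero by the mixing property, so the block vanishes. The same argument for $I-M=\Phi^*(P)$ settles $J=\{1,2,3\}$.

Now let $|J|\in\{1,2\}$. After reordering the factors, $\ran\Pi_J=\mathcal K\x\mathcal K\x\mathcal K'$, where $\mathcal K$ and $\mathcal K'$ are $\ran P$ and $\ran Q$ in some order. On this space the operator $D=\Pi_J(M-p(J)I)\Pi_J$ commutes with $V\x V\x V'$ for all unitaries $V$ on $\mathcal K$ and $V'$ on $\mathcal K'$. By Schur--Weyl duality, $D=(\alpha I+\beta S)\x I$ for some scalars $\alpha,\beta$, where $S$ is the swap on $\mathcal K\x\mathcal K$. Pure states commute when they are equal or orthogonal. So by the mixing property, $D$ has zero expectation in $e\x e\x e'$ and in $e\x e^\perp\x e'$, for unit vectors $e\perp e^\perp$ in $\mathcal K$ and $e'$ in $\mathcal K'$. The first vector gives $\alpha+\beta=0$, which already means $D=0$ if $\dim\mathcal K=1$. If $\dim\mathcal K\ge2$, the second gives $\alpha=0$, and again $D=0$. This proves~\eqref{eq:diag}.

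The state $\sigma_1\x\sigma_2\x\sigma_3$ is supported in the range of $\Pi:=\sum_{J\subseteq L}\Pi_J$. By~\eqref{eq:off}, $\Pi M\Pi$ is a direct sum of positive semidefinite blocks $M_0,\dots,M_{|L|}$, where $M_s$ involves the sets $J\subseteq L$ of size $s$. By~\eqref{eq:diag}, $M_0=0$ and $M_{|L|}=p(L)\Pi_L$. In particular $\Pi M\Pi\ge p(L)\Pi_L$, which gives the lower bound in~\eqref{eq:support}.

The upper bound is trivial for $|L|=3$. For $|L|\le2$ it suffices to show that each block has norm at most $p(L)$. The only block not yet known is $M_1$ for $L=\{j,k\}$. Let $\xi=\xi_j+\xi_k$ with $\xi_j\in\ran\Pi_{\{j\}}$ and $\xi_k\in\ran\Pi_{\{k\}}$. The triangle inequality, \eqref{eq:diag} and the Cauchy--Schwarz inequality give
\[
\|M^{1/2}\xi\|\le\sqrt{p_j}\,\|\xi_j\|+\sqrt{p_k}\,\|\xi_k\|\le\sqrt{p_j+p_k}\;\|\xi\| .
\]
Thus $\|M_1\|\le p(L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:maj}]
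Fix an ordered eigenbasis of $\omega$. Let $1\le r\le d-1$, and let $P$ project onto the last $r$ basis vectors, so that $\mu_r(\omega)=\Tr(P\omega)$. Split each input as $\rho_k=A_k+B_k$ by Lemma~\ref{lem:split}. For $K\subseteq\{1,2,3\}$, let $\tau_K$ be the tensor product with $A_k$ in the positions $k\in K$ and $B_k$ elsewhere. Then $\rho_1\x\rho_2\x\rho_3=\sum_K\tau_K$.

If $\tau_K\ne0$, normalize its factors and apply the upper bound of Lemma~\ref{lem:support}, with $Q=I-P$ and $L$ the complement of $K$. This gives
\begin{equation}\label{eq:term}
\Tr\bigl(P\,\Phi(\tau_K)\bigr)\ge p(K)\Tr\tau_K,
\end{equation}
which also holds when $\tau_K=0$. Summing over $K$,
\[
\mu_r(\omega)\ge\sum_Kp(K)\Tr\tau_K=\sum_kp_k\sum_{K\ni k}\Tr\tau_K=\sum_kp_k\Tr A_k=\sum_kp_k\,\mu_r(\rho_k).
\]
This is~\eqref{eq:maj}.

Suppose that all $p_k>0$ and that the two sides of~\eqref{eq:maj} are equal. Then~\eqref{eq:term} is tight for every $K$. In particular $\Tr\bigl(P\,\Phi(B_1\x B_2\x B_3)\bigr)=0$. Each $B_k$ is nonzero, because $\mu_r(\rho_k)\le r/d<1$. Apply the lower bound of Lemma~\ref{lem:support} with $Q=P$, $\sigma_k=B_k/\Tr B_k$ and $L=\{k:PB_k\ne0\}$. It forces $L=\emptyset$. Hence $P\rho_k=A_k=\rho_kP$ and $\Tr(P\rho_k)=\mu_r(\rho_k)$. Since this holds for every $r$, we have $\rho_k=\diag\lambda(\rho_k)$ in the chosen basis. The converse follows from the mixing property.
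\end{proof}

\begin{remark}
The derivation of~\eqref{eq:maj} works for any number of inputs, provided the output is affine in each input and obeys the upper bound in~\eqref{eq:support}. For example, suppose that the real numbers $\theta_{jk}$ make
\[
\omega=\sum_{k=1}^np_k\rho_k+i\sum_{j<k}\theta_{jk}[\rho_j,\rho_k]
\]
a state for all inputs. A commutator contributes nothing to $\Tr(Q\omega)$ if one of its entries commutes with $Q$. So for $Q\ne0$, moving the inputs outside $L$ from $\ker Q$ to $\ran Q$ raises $\Tr(Q\omega)$ by exactly $1-p(L)$. The result is at most $1$, which proves the upper bound. Such quadratic rules therefore obey the EPI for every $n$.
\end{remark}

\section{The optimal bound on the output entropy}\label{sec:opt}

We use the following result of Audenaert, Datta and Ozols~\cite[Lemma 15]{ADO}. Among probability vectors $q\in\mathbb{R}^d$ with $H(q)=\ell(x)$, the sum $\sum_iq_i(\log q_i)^2$ is largest at
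\[
q^{(x)}:=\Bigl(1-x,\frac{x}{d-1},\dots,\frac{x}{d-1}\Bigr).
\]
Since $\ell'(x)=\log\frac{(d-1)(1-x)}{x}$, for $0<x<1-1/d$ this says that
\begin{equation}\label{eq:var}
\sum_iq_i\bigl(\log q_i+H(q)\bigr)^2\le x(1-x)\,\ell'(x)^2 .
\end{equation}
In~\cite{ADO} this bound is used to prove concavity of the entropy power and of the entropy photon number. We apply the same method to $\ell^{-1}\circ H$.

\begin{lemma}\label{lem:concave}
The function $\phi(q):=\ell^{-1}(H(q))$ is concave on the probability simplex.
\end{lemma}

\begin{proof}
Let $q$ be strictly positive and not uniform, let $\sum_iv_i=0$, and put $x(s)=\phi(q+sv)$. Differentiate $\ell(x(s))=H(q+sv)$ twice at $s=0$ and use $\ell''(x)=-1/(x(1-x))$. This gives
\[
\ell'(x)\,x''=-\sum_i\frac{v_i^2}{q_i}+\frac{\bigl(\sum_iv_i(\log q_i+H(q))\bigr)^2}{x(1-x)\,\ell'(x)^2}.
\]
The right side is at most $0$ by Cauchy--Schwarz and~\eqref{eq:var}. As $\ell'(x)>0$, we get $x''\le0$. On an interior segment through the uniform vector, $\phi$ is concave on either side of that vector and maximal at it, so it is concave on the whole segment. Continuity extends concavity to the boundary.
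\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
By adding inputs of weight zero we may assume $n=3$. Apply~\eqref{eq:chain} to the function $\phi$ of Lemma~\ref{lem:concave}, and then apply the increasing function $\ell$. This gives the lower bound. It is attained by the commuting states $\rho_k=\diag q^{(x_k)}$ with $x_k=\ell^{-1}(h_k)$, whose output is $\diag q^{(x)}$ with $x=\sum_kp_kx_k$.
\end{proof}

\section{A counterexample for four qudits}

We now prove Theorem~\ref{thm:four}. We start from a tree of three partial swaps, which obeys the EPI by~\eqref{eq:ADO}, and precede it by a reflection in the symmetric subspace. The parameters are chosen so that the reflection does not change the output for commuting inputs.

\subsection{The addition rule}

For $z=a+ib$ with $|2z-1|=1$, the operator $W_{jk}(z):=zI+(1-z)S_{jk}$ is a permutation unitary. Up to a phase, it is a partial swap or the inverse of one. We have $|z|^2=a$, $|1-z|^2=1-a$ and $z(1-\bar z)=ib$. Together with $\Tr_2\bigl((\rho\x\sigma)S_{12}\bigr)=\rho\sigma$, this shows that its output is
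\begin{equation}\label{eq:star}
\rho\star_z\sigma:=a\rho+(1-a)\sigma+ib\,[\rho,\sigma].
\end{equation}
Let $\alpha=\frac12(1+i)$ and $\beta=\frac12(1+e^{i\pi/4})$, and let $\Sym=\frac1{24}\sum_\pi R_\pi$ be the projector onto the symmetric subspace of four qudits. Define
\begin{equation}
T:=W_{13}(\alpha)\,W_{12}(\beta)\,W_{34}(\bar\beta),\qquad U:=T(I-2\Sym)=T-2\Sym .
\end{equation}
Both are permutation unitaries, and the last equality holds because $T\Sym=\Sym$. For a product state $\boldsymbol\rho=\rho_1\x\rho_2\x\rho_3\x\rho_4$,
\[
\Phi_T(\boldsymbol\rho)=(\rho_1\star_\beta\rho_2)\star_\alpha(\rho_3\star_{\bar\beta}\rho_4).
\]
So $\Phi_T$ is an addition rule with weights $p_1=p_3=(2+\sqrt2)/8$ and $p_2=p_4=(2-\sqrt2)/8$.

Let $q_k$ be the sum of the coefficients in $T$ of the permutations that move factor $k$ to the first position. Then $q_1=\alpha\beta$, $q_2=\alpha(1-\beta)$, $q_3=\bar q_1$ and $q_4=\bar q_2$. Explicitly,
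\begin{equation}\label{eq:y}
q_k=\tfrac14+iy_k,\qquad y=\tfrac14\bigl(1+\sqrt2,\;1-\sqrt2,\;-1-\sqrt2,\;-1+\sqrt2\bigr).
\end{equation}

\begin{lemma}\label{lem:U}
For an operator $X$ on $\C^d$, let $X_k$ denote $X$ acting on factor $k$, and put $Y=\sum_ky_kX_k$. Then
\begin{equation}\label{eq:heis}
U^\dagger X_1U=T^\dagger X_1T+2i\,[Y,\Sym].
\end{equation}
Moreover, $\Phi_U$ is an addition rule with the same weights as $\Phi_T$.
\end{lemma}

\begin{proof}
Put $\Sigma=\sum_kX_k$, which commutes with $\Sym$. If $\pi$ moves factor $k$ to the first position, then $\Sym X_1R_\pi=\Sym R_\pi X_k=\Sym X_k$. By~\eqref{eq:y},
\[
\Sym X_1T=\Sym\bigl(\tfrac14\Sigma+iY\bigr),\qquad
T^\dagger X_1\Sym=\bigl(\tfrac14\Sigma-iY\bigr)\Sym,\qquad
\Sym X_1\Sym=\tfrac14\Sigma\,\Sym .
\]
When we expand $(T-2\Sym)^\dagger X_1(T-2\Sym)$, the terms with $\Sigma$ cancel and~\eqref{eq:heis} remains.

Define $G_k$ by letting $\Tr(G_kZ)$ be the value of $\Tr(\Sym\boldsymbol\rho)$ with $\rho_k$ replaced by $Z$. Taking the expectation of~\eqref{eq:heis} in $\boldsymbol\rho$ gives
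\begin{equation}\label{eq:schr}
\Phi_U(\boldsymbol\rho)=\Phi_T(\boldsymbol\rho)+2i\sum_ky_k\,[G_k,\rho_k].
\end{equation}
The trace of $R_\pi$ against a tensor product factorizes over the cycles of $\pi$. Hence $G_k$ is a linear combination of $I$ and of products of the other three inputs, with coefficients built from traces. For commuting inputs, the sum in~\eqref{eq:schr} therefore vanishes.
\end{proof}

Every term of $[G_k,\rho_k]$ contains at least two inputs outside the traces. So the coefficient of each $\rho_k$ in~\eqref{eq:schr} does not depend on the inputs, and $U$ also meets the independence requirement of~\cite{Ozols}.

\subsection{Four inputs of equal spectrum}

\begin{proof}[Proof of Theorem~\ref{thm:four}(a)]
Since $U$ preserves $(\C^2)^{\x4}\subseteq(\C^d)^{\x4}$, we may take $d=2$. For a qubit state $\rho$, write $n(\rho)=\bra1\rho\ket1$ and $\gamma(\rho)=\bra1\rho\ket0$. Put $\eta=1-2x\in[\frac56,1)$ and
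\[
c_1=(1+i)(1-\sqrt2),\qquad c_2=(1+i)(1+\sqrt2),\qquad c_3=\bar c_1,\qquad c_4=\bar c_2 .
\]
For small $\varepsilon>0$ we take the inputs
\[
\rho_k=xI+\eta\ket{\psi_k}\bra{\psi_k},\qquad\ket{\psi_k}=\sqrt{1-\varepsilon^2|c_k|^2}\,\ket0+\varepsilon c_k\ket1 .
\]
Each has spectrum $(1-x,x)$, with $n_k:=n(\rho_k)=x+\eta\varepsilon^2|c_k|^2$ and $\gamma_k:=\gamma(\rho_k)=\eta\varepsilon c_k+O(\varepsilon^3)$. We compute $n(\Phi_U(\boldsymbol\rho))$ from~\eqref{eq:heis} with $X=\ket1\bra1$.

\emph{The tree.} By~\eqref{eq:star},
\begin{align}
n(\rho\star_z\sigma)&=a\,n(\rho)+(1-a)\,n(\sigma)-2b\im\bigl(\gamma(\rho)\overline{\gamma(\sigma)}\bigr),\label{eq:n}\\
\gamma(\rho\star_z\sigma)&=a\,\gamma(\rho)+(1-a)\,\gamma(\sigma)+ib\bigl[(1-2n(\sigma))\gamma(\rho)-(1-2n(\rho))\gamma(\sigma)\bigr].
\end{align}
For $z=\beta$ we have $a=(2+\sqrt2)/4$ and $b=\sqrt2/4$, and then
\[
ac_1+(1-a)c_2=0,\qquad ib(c_1-c_2)=1-i,\qquad a|c_1|^2+(1-a)|c_2|^2=2,\qquad c_1\bar c_2=-2 .
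\]
Hence $\tau:=\rho_1\star_\beta\rho_2$ has $n(\tau)=x+2\eta\varepsilon^2+O(\varepsilon^4)$ and $\gamma(\tau)=(1-i)\eta^2\varepsilon+O(\varepsilon^3)$. The state $\rho_3\star_{\bar\beta}\rho_4$ is the entrywise complex conjugate of $\tau$. Applying~\eqref{eq:n} with $z=\alpha$ gives
\begin{equation}\label{eq:tree}
n\bigl(\Phi_T(\boldsymbol\rho)\bigr)=n(\tau)-\im\bigl(\gamma(\tau)^2\bigr)=x+(2\eta+2\eta^4)\,\varepsilon^2+O(\varepsilon^4).
\end{equation}

\emph{The reflection.} The second term of~\eqref{eq:heis} contributes
\begin{equation}\label{eq:deriv}
2i\Tr\bigl(\boldsymbol\rho\,[Y,\Sym]\bigr)=2\,\frac{d}{d\theta}\Big|_{\theta=0}\Tr\bigl(\Sym\,e^{-i\theta Y}\boldsymbol\rho\,e^{i\theta Y}\bigr).
\end{equation}
For four qubits, $\Sym$ is $5$ times the average of $(\ket\psi\bra\psi)^{\x4}$ over the Bloch sphere; see e.g.~\cite{Harrow}. Let $\vec r_k$ be the Bloch vector of $\rho_k$ and $g_{jk}=\vec r_j\cdot\vec r_k$. The second and fourth moments of a uniformly random unit vector $\vec e\in\mathbb{R}^3$ give
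\begin{align*}
\Tr(\Sym\boldsymbol\rho)&=5\,\mathbb{E}\prod_k\frac{1+\vec r_k\cdot\vec e}{2}\\
&=\frac5{16}\Bigl(1+\frac13\sum_{j<k}g_{jk}+\frac1{15}\bigl(g_{12}g_{34}+g_{13}g_{24}+g_{14}g_{23}\bigr)\Bigr).
\end{align*}
Here $g_{jk}=(1-2n_j)(1-2n_k)+4\re(\gamma_j\bar\gamma_k)=\eta^2+O(\varepsilon^2)$. So the partial derivative of this polynomial in each $g_{jk}$ is $(5+\eta^2)/48+O(\varepsilon^2)$.

The conjugation in~\eqref{eq:deriv} fixes $n_k$ and multiplies $\gamma_k$ by $e^{-i\theta y_k}$. Thus the derivative of $g_{jk}$ at $\theta=0$ is
\[
4(y_j-y_k)\im(\gamma_j\bar\gamma_k)=4\eta^2\varepsilon^2(y_j-y_k)\im(c_j\bar c_k)+O(\varepsilon^4).
\]
Since $\sum_kc_k=4$ and $\sum_ky_kc_k=-i$,
\[
\sum_{j<k}(y_j-y_k)\im(c_j\bar c_k)=\im\Bigl(\sum_jy_jc_j\sum_k\bar c_k\Bigr)=-4 .
\]
So~\eqref{eq:deriv} equals $-\frac23\eta^2(5+\eta^2)\,\varepsilon^2+O(\varepsilon^4)$. Adding~\eqref{eq:tree} and factorizing,
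\begin{equation}
n\bigl(\Phi_U(\boldsymbol\rho)\bigr)=x+\tfrac23\,\eta(1-\eta)(3-2\eta-2\eta^2)\,\varepsilon^2+O(\varepsilon^4).
\end{equation}
For $\frac56\le\eta<1$ we have $3-2\eta-2\eta^2\le-\frac1{18}$. So for small $\varepsilon$, a diagonal entry of the output is less than $x$. Its smaller eigenvalue is then less than $x$ too, and its entropy is less than that of the inputs.
\end{proof}

\subsection{Nesting the rule}

\begin{proof}[Proof of Theorem~\ref{thm:four}(b)]
Put $\Phi_1=\Phi_U$ and $\Phi_{m+1}=\Phi_U\circ\Phi_m^{\x4}$. Postponing all partial traces shows that $\Phi_m$ comes from a permutation unitary. It is an addition rule, because mixtures of commuting states commute.

Again take $d=2$. For $x\in[0,\frac1{12}]$, let $\kappa(x)$ be the least value of $\lambda_2(\Phi_U(\boldsymbol\rho))$ over inputs with spectrum $(1-x,x)$. It is the minimum of a jointly continuous function over the compact set $\mathrm U(2)^4$, so it is continuous in $x$. We have $\kappa(0)=0$, and $0\le\kappa(x)<x$ for $x>0$ by the proof of (a). The iterates $\kappa^m(x)$ therefore decrease to a fixed point of $\kappa$, which must be $0$.

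By covariance, every qubit state with smaller eigenvalue $\kappa(x)$ is an output of $\Phi_U$ on inputs with spectrum $(1-x,x)$. By induction, every qubit state with smaller eigenvalue $\kappa^m(x)$ is an output of $\Phi_m$ on such inputs. The entropy of these states tends to $0$.
\end{proof}

\section{Summary and open questions}

For up to three qudits, a covariant channel that mixes commuting inputs obeys the EPI on all independent inputs. This proves the conjecture of Ozols and gives the optimal entropy bound in every dimension. From four inputs on, the same hypotheses allow the output to be purer than every input.

\subsection{Open questions}

Some rules with many inputs do obey the EPI, namely nestings of three-input rules and the quadratic rules of the remark in Section~5. We do not have a description of all such rules. Our counterexample uses a reflection that acts on all four qudits at once. Does the EPI hold for every addition rule $\Phi_U$ in which $U$ is a product of partial swaps, not necessarily arranged as a tree? Finally, our method does not treat quantum side information, so it leaves open the conditional EPI asked for in~\cite{ADO}.

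\begin{thebibliography}{99}

\bibitem{Anderson} W.~N. Anderson, Jr., Shorted operators, \emph{SIAM J. Appl. Math.} 20, 520--525 (1971).

\bibitem{ADO} K. Audenaert, N. Datta and M. Ozols, Entropy power inequalities for qudits, \emph{J. Math. Phys.} 57, 052202 (2016); arXiv:1503.04213.

\bibitem{Bhatia} R. Bhatia, \emph{Matrix Analysis}, Springer (1997).

\bibitem{Blachman} N.~M. Blachman, The convolution inequality for entropy powers, \emph{IEEE Trans. Inf. Theory} 11, 267--271 (1965).

\bibitem{CLL} E.~A. Carlen, E.~H. Lieb and M. Loss, On a quantum entropy power inequality of Audenaert, Datta and Ozols, \emph{J. Math. Phys.} 57, 062203 (2016); arXiv:1603.07043.

\bibitem{DMG} G. De Palma, A. Mari and V. Giovannetti, A generalization of the entropy power inequality to bosonic quantum systems, \emph{Nature Photon.} 8, 958--964 (2014).

\bibitem{DMLG} G. De Palma, A. Mari, S. Lloyd and V. Giovannetti, Multimode quantum entropy power inequality, \emph{Phys. Rev. A} 91, 032320 (2015).

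\bibitem{DT} G. De Palma and D. Trevisan, The conditional entropy power inequality for bosonic quantum systems, \emph{Commun. Math. Phys.} 360, 639--662 (2018); arXiv:1706.00440.

\bibitem{Harrow} A.~W. Harrow, The church of the symmetric subspace, arXiv:1308.6595.

\bibitem{JLJ} K. Jeong, S. Lee and H. Jeong, Conditional quantum entropy power inequality for $d$-level quantum systems, arXiv:1706.08742.

\bibitem{KS} R. K\"onig and G. Smith, The entropy power inequality for quantum systems, \emph{IEEE Trans. Inf. Theory} 60, 1536--1548 (2014).

\bibitem{Lieb} E.~H. Lieb, Proof of an entropy conjecture of Wehrl, \emph{Commun. Math. Phys.} 62, 35--41 (1978).

\bibitem{EPnI} OpenAI, The entropy photon-number inequality, preprint, github.com/openai/math (September 2026).

\bibitem{Ozols} M. Ozols, How to combine three quantum states, arXiv:1508.00860.

\bibitem{Shannon} C.~E. Shannon, A mathematical theory of communication, \emph{Bell Syst. Tech. J.} 27, 379--423 and 623--656 (1948).

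\bibitem{Stam} A.~J. Stam, Some inequalities satisfied by the quantities of information of Fisher and Shannon, \emph{Inf. Control} 2, 101--112 (1959).

\end{thebibliography}
\end{document}
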